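\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\model}{\mathcal{M}}
\newcommand{\risk}{\mathcal{R}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}

\title{The Statistical Price of Sketching Gaussian Mixtures\\ with Fixed and Adaptive Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian mixture can be recovered from a sketch made of $m$ values of the empirical characteristic function. We ask how much accuracy this costs in the worst case, and how much of the loss a better choice of frequencies can recover. For mixtures of a fixed number $K\ge2$ of unit-covariance Gaussians with bounded means in dimension $d$, the Kullback--Leibler risk from $n$ raw samples is of order $d/n$.

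With $m\gtrsim d$ frequencies fixed in advance, we show that the optimal large-sample risk is of order $\frac dn(1+d^{2K-2}/m)$. The Adapted radius heuristic of Keriven, Bourrier, Gribonval and P\'erez attains this rate with no separation assumption, and no other sampling pattern improves on it. If the frequencies are updated $T$ times along the data stream, the loss factor falls to $T(d^2/m)^{1/T}$ for $m\le d^2$, with an exponent that does not depend on $K$. With enough updates it becomes logarithmic.

Finally, we prove that this logarithm cannot be removed. For $n\ge d^4$ and $d\log n\lesssim S\le d^2/\log n$, the optimal risk among \emph{all} one-pass algorithms with $S$ bits of memory is of order $\frac dn\log(d^2/S)$, and adaptive Fourier sketching attains it.

\medskip\noindent
Compressive Learning, Gaussian Mixture Model, Adaptive Sensing, Minimax Risk
\end{abstract}

\section{Introduction}

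Compressive learning replaces a database by a short vector of averages, called a sketch, and fits a model to this vector. Keriven, Bourrier, Gribonval and P\'erez \cite{KBGP} developed the method for Gaussian Mixture Models (GMMs), using values of the empirical characteristic function at random frequencies. On synthetic data, a few frequencies per parameter gave an accuracy close to that of the EM algorithm.

\subsection{From recoverability to statistical efficiency}

Two ideas govern the choice of frequencies in \cite{KBGP}. The first is the \emph{Adapted radius} distribution, a heuristic derived from the sensitivity of the characteristic function of one Gaussian. The second is to spend part of the data on designing the operator applied to the rest. In \cite{KBGP} this serves only to tune a scale, but the authors point out the analogy with multi-stage, or distilled, sensing.

Both ideas aim at keeping more statistical information. This suggests a quantitative question.
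\begin{quote}
\emph{By what factor must the database grow for a sketch of size $m$ to be as accurate as the raw data, under the best choice of frequencies? How does this factor change when the frequencies may be revised along the stream?}
\end{quote}
We show that the factor is polynomial in the dimension for fixed frequencies and logarithmic for adaptive ones. We determine its order in both cases.

\subsection{Related works}

Guarantees for compressive GMM estimation are usually derived from a Restricted Isometry Property. The bound of \cite{KBGP} contains an additive error that does not vanish as $n\to\infty$ at fixed $m$. Gribonval et al.\ \cite{GBKT} remove it for separated mixtures with known covariance; see also \cite{BG}. Their sketch size is nearly linear in $d$ at separation $\sqrt{d\log K}$, and exponential in $d$ at separation $\sqrt{\log K}$. These results do not identify the best possible risk at a given sketch size. In fixed dimension, it is classical that enough frequencies make the characteristic function nearly efficient \cite{FM}.

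Our benchmark is the full-data rate $d/n$ of Doss et al.\ \cite{DWYZ}, whose comparison between divergences and moments we use throughout. He and Cheng \cite{HC} attain this rate in polynomial time. The last stage of our adaptive scheme uses their idea of estimating moment tensors with a single free index. Mixtures that match moments along a hidden line are standard hard instances \cite{DKS,WY}.

The earlier stages of our adaptive scheme form a noisy block power method \cite{MCJ,HP,BDWY}, whose analyses contain a logarithmic factor. Lower bounds based on the geometric growth of information are known in query models. Simchowitz et al.\ \cite{SER} treat matrix--vector products. Kacham and Woodruff \cite{KW} show that matrix recovery from $d^{2-\beta}$ linear measurements per round needs $\Omega(\log d/\log\log d)$ rounds. We follow this general strategy, but allow arbitrary nonlinear summaries of the samples. To handle them we use the bound of Barnes et al.\ \cite{BHO} on the Fisher information in a short message.

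Polynomial trade-offs between memory and sample size for mixtures and other hidden-direction problems appear in \cite{DH,GPSVV}. They do not resolve logarithmic factors. By Theorem~\ref{thm:adaptive}, a logarithm is the whole cost of near-linear memory in our model.

\subsection{Contributions and outline}

\begin{itemize}
\item In Section~\ref{sec:fixed} we determine the large-sample minimax risk of Fourier sketching up to constants, and show that the Adapted radius distribution is an optimal sampling pattern.
\item In Section~\ref{sec:adaptive} we give a multi-stage Fourier sketch. One update of the frequencies already removes $K$ from the exponent.
\item In Section~\ref{sec:lower} we show that its number of stages is optimal up to one additional stage, constant factors in the risk and the word length. We also determine the optimal risk of one-pass algorithms with limited memory.
\end{itemize}
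Section~\ref{sec:framework} fixes the setting. All proofs are in the appendices.

\section{A Minimax Framework for Compressive Mixture Estimation}\label{sec:framework}

\subsection{Mixture model and risk}

Fix an integer $K\ge2$ and a radius $R>0$. The letters $c,C,C_0,C_1,\dots$ denote positive constants depending only on $(K,R)$; $c$ and $C$ may change from line to line. Throughout, $d\ge d_0(K,R)$ is sufficiently large.

Let $\model$ be the set of probability measures with at most $K$ atoms in the ball $\{|x|\le R\}$ of $\R^d$. Write $\gamma=\mathcal N(0,I)$ and $P_\pi=\pi*\gamma$. Atoms may be arbitrarily close and weights arbitrarily small. The data $x_1,\dots,x_n$ are i.i.d.\ from $P_\pi$, with $\pi\in\model$ unknown. As in \cite{KBGP}, errors are measured by
\[
D(\pi,\pi')=\KL(P_\pi\|P_{\pi'})+\KL(P_{\pi'}\|P_\pi).
\]
The \emph{risk} of a procedure returning $\hat\pi\in\model$ is
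\[
\risk=\inf\Big\{a\ge0:\ \sup_{\pi\in\model}\PP\big(D(\hat\pi,\pi)>a\big)\le\tfrac14\Big\}.
\]
Procedures may use a random seed independent of the data, and their running time is unrestricted. With the whole database, the best risk is of order $\min(1,d/n)$ \cite{DWYZ}. The lower bound is the classical one for a single Gaussian mean.

\subsection{Sketching in one or several stages}

Let $\hat P$ be the empirical distribution, $\hat\psi(\omega)=\hat P(e^{\ii\ip\omega\cdot})$ and $\psi_\pi(\omega)=P_\pi(e^{\ii\ip\omega\cdot})$. Up to sign and normalization, the \emph{Fourier sketch} of \cite{KBGP} is $(\hat\psi(\omega_j))_{j\le m}$. The decoder knows the frequencies.

\begin{definition}[Multi-stage sketch]
A $T$-stage sketch cuts the data into $T$ consecutive batches of prescribed sizes. It summarizes batch $t$ by $\sum_i\Phi_t(x_i)$, where the feature map $\Phi_t$ may depend on the seed and on all earlier summaries. The decoder sees all $T$ summaries. It is a \emph{Fourier sketch of size $m$} if each $\Phi_t$ consists of $m$ complex exponentials. It is an \emph{$S$-bit sketch} if each $\Phi_t$ takes values in a commutative semigroup with at most $2^S$ elements.
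\end{definition}

A Fourier sketch with features rounded to precision $n^{-C}$ is an $S$-bit sketch with $S=O(m\log n)$.

\begin{definition}[One-pass algorithm]
A one-pass algorithm with $S$ bits holds a state in $\{0,1\}^S$. On reading $x_i$, it replaces the state by an arbitrary measurable function of the state, $x_i$, $i$ and the seed. Its output depends on the final state and the seed.
\end{definition}

\section{Sketching with fixed frequencies}\label{sec:fixed}

\subsection{Optimality of the Adapted radius distribution}

For unit covariance, the Adapted radius distribution $\Lambda^{(Ar)}$ is the rotation-invariant law under which $|\omega|$ has density proportional to $(s^2+s^4/4)^{1/2}e^{-s^2/2}$.

\begin{theorem}\label{thm:fixed}
Let $m\ge C_0d$.
\begin{enumerate}
\item[(a)] If $\omega_1,\dots,\omega_m$ are i.i.d.\ from $\Lambda^{(Ar)}$, there is a decoder such that, for all $n\ge d^{2K}$,
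\[
\risk\le C\,\frac dn\Big(1+\frac{d^{2K-2}}m\Big).
\]
\item[(b)] For any $m$ frequencies, deterministic or random but not depending on $n$, and any decoders,
\[
\liminf_{n\to\infty}\ n\risk\ge c\,d\Big(1+\frac{d^{2K-2}}m\Big).
\]
The same bound holds for any $m$ real-analytic features of the form $F_j(\ip{\omega_j}x)$ in $L^2(\gamma)$.
\end{enumerate}
\end{theorem}

A sketch whose size is proportional to the number of parameters therefore needs of order $d^{2K-3}$ times more data than a full-data estimator. Losing only a constant factor takes of order $d^{2K-2}$ frequencies. Part (b) also covers polynomial moments of projections, and one-layer networks with analytic activations.

The exponent comes from mixtures with collinear means. Two such mixtures can share $2K-2$ moments. Their difference then starts in a space of Hermite polynomials of dimension about $d^{2K-1}$. For a random line, $m$ frequencies capture at most a fraction $Cm/d^{2K-1}$ of its squared norm, however they are arranged (Lemma~\ref{lem:ridge}). The synthetic experiments of \cite{KBGP} use means in general position at distances of order $\sqrt d$, so they do not meet these instances.

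\subsection{Proposed decoder}

The decoder extracts three independent groups of frequencies from the sketch. Details are in Appendix~\ref{app:upper}.
\begin{description}
\item[Step 1: Pilot.] Apply the least-squares decoder of \cite{KBGP} to the first group.
\item[Step 2: Subspace.] Use the pilot as a control variate to estimate moments in all directions from the second group. Fit a mixture, and keep a subspace $V$ containing its means.
\item[Step 3: Refit.] Estimate the moments along $V$ from the third group, and fit a mixture with means in $V$.
\end{description}
The third step saves a factor $d$. Moments of order at most $K$ already determine $V$ well enough (Lemma~\ref{lem:transversal}), so only a bounded number of parameters need the expensive order $2K-1$.

\section{Sketching with adaptive frequencies}\label{sec:adaptive}

For $\Theta>0$, define
\[
\Psi_T(\Theta)=1+T\big(\Theta^{1/T}-1\big)_+,\qquad \Psi_\infty(\Theta)=1+(\log\Theta)_+ .
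\]
As $T$ grows, $\Psi_T(\Theta)$ decreases from $\max(1,\Theta)$ to $\Psi_\infty(\Theta)$.

\begin{theorem}\label{thm:adaptive}
Let $m\ge C_0d$, $T\ge1$ and $n\ge2$. There is a Fourier sketch of size $m$ with at most $T+1$ stages, and a decoder, such that
\[
\risk\le C\,\frac dn\,\Psi_T(d^2/m).
\]
It can be run as a one-pass algorithm with $Cm\log n$ bits.
\end{theorem}

\paragraph{Proposed algorithm.} Let $M=\pi(xx^\top)$, and let $X_0$ be a random $d\times k$ matrix with orthonormal columns, where $k\asymp\min(d,m/d)$.
\begin{description}
\item[Stages $t=1,\dots,T$.] Choose frequencies that measure an estimate $Y_t$ of $MX_{t-1}$. Orthonormalize $Y_t$ to obtain $X_t$.
\item[Stage $T+1$.] Let $A$ be the span of the $K$ leading left singular vectors of $Y_T$. Measure the moment tensors of order at most $2K-1$ with all indices but one in $A$.
\item[Decoding.] Fit a mixture to these moments, with a penalty on the squared distance from its means to $A$.
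\end{description}
The analysis, in Appendix~\ref{app:adaptive}, needs no gap between the eigenvalues of $M$.

\section{Can the information loss be avoided?}\label{sec:lower}

The next bounds hold for arbitrary features, and already for symmetric mixtures of two Gaussians.

\begin{theorem}\label{thm:lower}
Let $S\ge d$ and $n\ge d^4$.
\begin{enumerate}
\item[(a)] Every $S$-bit sketch with $T\le2n/S$ stages satisfies $\risk\ge c\,\frac dn\,\Psi_T(d^2/S)$.
\item[(b)] Every one-pass algorithm with $S$ bits satisfies $\risk\ge c\,\frac dn\,\Psi_\infty(d^2/S)$.
\end{enumerate}
\end{theorem}

Some restriction on $T$ is needed in (a), since with $T=n$ the summaries could list the database. Applying Theorem~\ref{thm:adaptive} with $m\asymp S/\log n$ and $T$ large gives a matching bound.

\begin{corollary}\label{cor}
Let $n\ge d^4$ and $Cd\log n\le S\le d^2/\log n$. The smallest risk of a one-pass algorithm with $S$ bits is of order
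\[
\frac dn\,\log\frac{d^2}S ,
\]
and it is attained by a multi-stage Fourier sketch.
\end{corollary}

Indeed, $\log(d^2\log n/S)\le2\log(d^2/S)$ in this range. In particular, any online EM or stochastic gradient method that makes one pass and stores $d^{2-\varepsilon}$ bits loses a factor of order at least $\varepsilon\log d$ in the worst case.

\paragraph{Limitations.} For a fixed $T\ge2$ we do not obtain the exact exponent, because Theorems~\ref{thm:adaptive} and~\ref{thm:lower} differ by one stage. Theorem~\ref{thm:fixed} shows that this extra stage is needed when $T=1$ and $K\ge3$. Theorem~\ref{thm:fixed}(b) is asymptotic in $n$, and concerns features that each depend on one projection. The covariance is known, the constants are not optimized in $K$ and $R$, and we make no claim about decoding time.

\section{Conclusion and outlooks}

The two design principles of \cite{KBGP} offer very different room for improvement. Among fixed sampling patterns, the Adapted radius distribution is already minimax optimal up to constants. Adapting the \emph{directions} of the frequencies reduces the loss at $m\asymp d$ from $d^{2K-3}$ to $\log d$, and no one-pass method with comparable memory does better.

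\paragraph{Outlooks.} It remains to find the corresponding rates for unknown diagonal covariances and for a radius $R$ growing with $d$. We also do not know whether unweighted least squares alone attains the rate of Theorem~\ref{thm:fixed}.

\begin{thebibliography}{99}\small
\bibitem{BDWY} M.-F. Balcan, S. Du, Y. Wang and A. W. Yu. An improved gap-dependency analysis of the noisy power method. \emph{COLT}, 2016.
\bibitem{BC} V. Bally and L. Caramellino. Asymptotic development for the CLT in total variation distance. \emph{Bernoulli}, 22, 2016.
\bibitem{BHO} L. P. Barnes, Y. Han and A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR}, 21, 2020.
\bibitem{BG} A. Belhadji and R. Gribonval. Revisiting RIP guarantees for sketching operators on mixture models. \emph{JMLR}, 25, 2024.
\bibitem{DKS} I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
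\bibitem{DWYZ} N. Doss, Y. Wu, P. Yang and H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.}, 51, 2023.
\bibitem{DH} R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. \emph{Ann. Statist.}, 52, 2024.
\bibitem{FM} A. Feuerverger and P. McDunnough. On the efficiency of empirical characteristic function procedures. \emph{J. R. Stat. Soc. B}, 43, 1981.
\bibitem{GJ} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
\bibitem{GBKT} R. Gribonval, G. Blanchard, N. Keriven and Y. Traonmilin. Statistical learning guarantees for compressive clustering and compressive mixture modeling. arXiv:2004.08085.
\bibitem{GPSVV} D. Gupta, A. Pensia, V. Sharan, A. Vedantam and K. A. Verchand. Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.
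\bibitem{HP} M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. \emph{NIPS}, 2014.
\bibitem{HC} H. He and G. Cheng. Sharp proper estimation of fixed-component Gaussian location mixtures in polynomial time. arXiv:2608.12701.
\bibitem{KW} P. Kacham and D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. \emph{NeurIPS}, 2023.
\bibitem{KBGP} N. Keriven, A. Bourrier, R. Gribonval and P. P\'erez. Sketching for large-scale learning of mixture models. arXiv:1606.02838.
\bibitem{KM} V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{IMRN}, 2015.
\bibitem{MCJ} I. Mitliagkas, C. Caramanis and P. Jain. Memory limited, streaming PCA. \emph{NIPS}, 2013.
\bibitem{SER} M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
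\bibitem{V} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WY} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48, 2020.
\end{thebibliography}

\appendix

\section{Definitions, preliminary results}

We write $\He_\ell$ for the probabilists' Hermite polynomials and $\Pi_V$ for the orthogonal projector onto $V$. For matrices, $\|\cdot\|$ is the operator norm. For a signed measure $\nu$, set
\[
[\nu]_\ell=\max_{0\le b\le\ell}\ \sup_{|v|=1}\big|\nu(\ip v\cdot^b)\big|,\qquad \|\nu\|=[\nu]_{2K-1}.
\]
By Banach's theorem, a symmetric multilinear form on a Euclidean space attains its norm on the diagonal. This has two consequences.
\begin{itemize}
\item We have $|\nu(\prod_{j\le b}\ip{v_j}\cdot)|\le[\nu]_b$ whenever all $|v_j|\le1$.
\item For a homogeneous polynomial of degree less than $2K$, the supremum of its modulus on the unit sphere is at most twice the maximum on a $\frac1{4K}$-net. Below, ``net'' means such a net, of size at most $(1+8K)^{\dim}$.
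\end{itemize}

By \cite[Theorem 4.2]{DWYZ}, for $\pi,\pi'\in\model$ the divergence $\KL(P_\pi\|P_{\pi'})$ lies between two constant multiples of $\max_{\ell\le2K-1}\|(\pi-\pi')(x^{\otimes\ell})\|_F^2$. The atoms span at most $2K$ dimensions, so
\begin{equation}\label{eq:KL}
c\|\pi-\pi'\|^2\le D(\pi,\pi')\le C\|\pi-\pi'\|^2 .
\end{equation}

\begin{lemma}\label{lem:prony}
Let $p_\ell=\sum_{k=1}^Nc_kz_k^\ell$, where $|z_k|\le\rho$ and $\rho>0$. Then $|p_\ell|\le2^{N\ell}\max_{j<N}\rho^{\ell-j}|p_j|$. In particular, if $\nu$ has at most $N\le2K$ atoms, all in the ball of radius $R$, then $[\nu]_\ell\le C^{\ell+1}[\nu]_{N-1}$.
\end{lemma}
\begin{proof}
Rescale so that $\rho=1$. The sequence $(p_\ell)$ obeys the linear recurrence with characteristic polynomial $\prod_k(z-z_k)$. The moduli of its coefficients sum to at most $2^N$, and induction gives the claim.
\end{proof}

\begin{lemma}\label{lem:transversal}
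Let $\pi,\pi_1\in\model$, with $\pi_1$ supported in a subspace $V$. Let $\pi^V\in\model$ be the image of $\pi$ under $\Pi_V$. Then $\|\pi-\pi^V\|\le C[\pi-\pi_1]_K$.
\end{lemma}
\begin{proof}
Write a unit vector as $v=v'+v''$, with $v'\in V$ and $v''\perp V$. The measure $\nu=\ip{v''}\cdot\,\pi$ has at most $K$ atoms and equals $\ip{v''}\cdot(\pi-\pi_1)$. For $1\le b\le2K-1$,
\[
\big|(\pi-\pi^V)(\ip v\cdot^b)\big|=\Big|\sum_{j<b}\nu\big(\ip v\cdot^j\ip{v'}\cdot^{b-1-j}\big)\Big|\le b[\nu]_{b-1}\le C[\nu]_{K-1}\le C[\pi-\pi_1]_K. \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:fixed}}

\subsection{Upper bound}\label{app:upper}

We intersect fewer than ten events, each of probability at least $0.99$.

\paragraph{A reference frequency distribution.}
Let $\Lambda_0$ be the law of $\omega=rg/\sqrt d$, where $g\sim\gamma$ and $r$ is independent and uniform on $[\frac14,\frac12]$. Put $\varrho=|g|/\sqrt d$. The density of $|\omega|$ at $s$ is at most $\frac2s\PP(2s\le\varrho\le4s)$. Since $\E\varrho^{-2}\le2$ and $\E e^{\varrho^2/4}\le2$, this is at most $Cse^{-s^2}$. Hence $c_1\Lambda_0\le\Lambda^{(Ar)}$ for some $c_1>0$.

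The decoder keeps each $\omega_j$ with probability $c_1\frac{d\Lambda_0}{d\Lambda^{(Ar)}}(\omega_j)$, and draws $(r_j,g_j)$ from its conditional law given $\omega_j$. With probability $0.99$, this provides three groups of $m'\ge cm$ independent copies of $(r,g)$.

The first lemma uses the small-ball method \cite{KM}.

\begin{lemma}\label{lem:pilot}
If $m'\ge Cd$, then with probability $0.99$ over $m'$ independent frequencies from $\Lambda_0$, every $G=\psi_\pi-\psi_{\pi'}$ with $\pi,\pi'\in\model$ satisfies
\[
\|G\|_{L^4(\Lambda_0)}^2\le\frac C{m'}\sum_j|G(\omega_j)|^2 .
\]
\end{lemma}
\begin{proof}
Write $\pi-\pi'=\sum_{k\le2K}\alpha_k\delta_{\mu_k}$. Put $z_k=\ip g{\mu_k}/\sqrt d$, $\rho=\max_k|z_k|$ and $p_\ell=\sum_k\alpha_kz_k^\ell$, and define
\[
Y=\sum_{\ell<2K}p_\ell^2,\qquad \sigma^2=\E Y,\qquad Q=\sum_{\ell<2K}\frac{(\ii r)^\ell}{\ell!}p_\ell .
\]
We have $e^{|\omega|^2/2}G(\omega)=\sum_{\ell\ge0}(\ii r)^\ell p_\ell/\ell!$, so Lemma~\ref{lem:prony} gives
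\begin{equation}\label{eq:taylor}
\big|e^{|\omega|^2/2}G(\omega)-Q\big|\le C\rho e^{C\rho}\sqrt Y .
\end{equation}
The variable $Y$ is a nonnegative polynomial of bounded degree in $g$. Gaussian hypercontractivity gives $\|Y\|_{L^4}\le C\sigma^2$. Also $|G|\le Ce^{C\rho}\sqrt Y$, so H\"older's inequality gives $\|G\|_{L^4}\le C\sigma$.

By the Paley--Zygmund inequality, $\PP(Y\ge\sigma^2/2)\ge c$. For fixed $g$, equivalence of norms on polynomials in $r$ gives $\E_r|Q|^2\ge cY$ and $\sup_r|Q|^2\le CY$. Hence $\PP_r(|Q|^2\ge c_2Y)\ge c$ for some $c_2>0$. Choose $c_3$ so small that the right side of \eqref{eq:taylor} is at most $\frac12\sqrt{c_2Y}$ when $\rho\le c_3$. For large $d$, the event
\[
E=\big\{Y\ge\sigma^2/2,\ |Q|^2\ge c_2Y,\ \rho\le c_3,\ |g|^2\le4d\big\}
\]
has probability at least some $c_4>0$. On $E$ we have $|\omega|\le1$, and so $|G(\omega)|\ge c\sigma$.

The events $E$ are defined by a bounded number of polynomial inequalities of bounded degree, with $O(d)$ real parameters $(\alpha_k,\mu_k,\sigma)$. Such a class has VC dimension $O(d)$ \cite{GJ}. The expected uniform deviation of its empirical frequencies is therefore at most $C\sqrt{d/m'}$ \cite[Section 8.3]{V}. With probability $0.99$, every $E$ contains at least $c_4m'/2$ sample points, which proves the lemma.
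\end{proof}

\paragraph{Step 1.} Let $\bar\pi\in\model$ minimize $\sum_j|\hat\psi(\omega_j)-\psi_{\bar\pi}(\omega_j)|^2$ over the first group. Then $\sum_j|(\psi_{\bar\pi}-\psi_\pi)(\omega_j)|^2\le4\sum_j|(\hat\psi-\psi_\pi)(\omega_j)|^2$. Moreover $\E|\hat\psi(\omega)-\psi_\pi(\omega)|^4\le C/n^2$ for each $\omega$. Lemma~\ref{lem:pilot} and two applications of Markov's inequality give
\begin{equation}\label{eq:pilot}
\|\hat\psi-\psi_{\bar\pi}\|_{L^4(\Lambda_0)}\le C/\sqrt n .
\end{equation}

\paragraph{From frequencies to moments.} Let $|v|=1$, $1\le b\le2K-1$ and $\beta=1+r^2/d$. Write $\beta^{(d+b)/2}\He_b(\sqrt\beta\,y)=\sum_{j\le b}q_j(r)y^j$, and note that $|q_j|\le C$. Define
\[
w_{b,v}(r,g)=\sum_{j\le b}q_j(r)\Big(\frac{\sqrt d}{\ii r}\Big)^j\He_j(\ip gv),\qquad
h_{b,v}(x)=\E_{r,g}\big[w_{b,v}\,e^{\ii\ip\omega x}\big].
\]
Then $\|w_{b,v}\|_{L^4}\le Cd^{b/2}$. Gaussian integration by parts gives
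\begin{equation}\label{eq:h}
h_{b,v}(x)=\E_r\Big[\beta^{(d+b)/2}\,\He_b\big(\sqrt\beta\ip vx\big)\,e^{-r^2|x|^2/(2d)}\Big].
\end{equation}
Multiplying $\mathcal N(\mu,I)$ by $\beta^{d/2}e^{-r^2|x|^2/(2d)}$ yields $e^{-\zeta|\mu|^2}\mathcal N(\mu/\beta,I/\beta)$, where $\zeta=r^2/(2d\beta)\le1/d$. So the mean of $h_{b,v}$ under $\mathcal N(\mu,I)$ is $\ip v\mu^b\,\E_re^{-\zeta|\mu|^2}$.

Let $\nu=\pi'-\pi''$ with $\pi',\pi''\in\model$. On the span of its atoms, $|\mu|^2$ is a sum of at most $2K$ squares of unit linear forms. Lemma~\ref{lem:prony} thus gives $|\nu(|\mu|^{2j}\ip v\mu^b)|\le C^{j+1}\|\nu\|$. Expanding the exponential,
\begin{equation}\label{eq:bias}
\big|(P_{\pi'}-P_{\pi''})(h_{b,v})-\nu(\ip v\cdot^b)\big|\le\frac Cd\|\nu\| .
\end{equation}

\begin{lemma}\label{lem:data}
If $n\ge d^{2K}$, then $\max_b\sup_{|v|=1}|(\hat P-P_\pi)(h_{b,v})|\le C\sqrt{d/n}$ with probability $0.99$.
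\end{lemma}
\begin{proof}
By \eqref{eq:h}, it suffices to treat a bounded number of terms $q(x)\ip vx^j$, with $|q|\le C$ and $j\le2K-1$. Put $a=2(n/d)^{1/(4K-2)}$. Then $a\ge2\sqrt d$, $a\ge n^{1/(4K)}$ and $a^j\le C\sqrt{n/d}$.

The part $|x|>a$ contributes, in expectation and uniformly in $v$, at most $C\,\E|x|^j\mathbf 1_{|x|>a}\le Ce^{-ca^2}\le C/n$. The part $|x|\le a$ is bounded by $C\sqrt{n/d}$ and has variance at most $C$. Bernstein's inequality bounds its deviation by $C\sqrt{d/n}$ simultaneously on a net. The deviation is a homogeneous polynomial in $v$, so the bound extends to the sphere.
\end{proof}

For frequencies of the second or third group, the decoder can compute
\[
\xi_j(b,v)=P_{\bar\pi}(h_{b,v})+\mathrm{Re}\big[w_{b,v}(r_j,g_j)\,(\hat\psi-\psi_{\bar\pi})(\omega_j)\big].
\]
Given the data and $\bar\pi$, these variables are i.i.d.\ with mean $\hat P(h_{b,v})$. By \eqref{eq:pilot} and Cauchy--Schwarz, their variance is at most $Cd^b/n$. Set
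\[
\varepsilon^2=\frac{d+d^{2K-1}/m}n,\qquad \varepsilon_b^2=\frac{d+d^{b+1}/m}n .
\]

\paragraph{Step 2.} Split the second group into $B=\lceil Cd\rceil$ equal blocks. Let $y_{b,v}$ be the median of the block means of $\xi_j(b,v)$. By the inequalities of Chebyshev and Hoeffding, $|y_{b,v}-\hat P(h_{b,v})|\le C\sqrt{Bd^b/(mn)}$ except with probability $e^{-B/8}$. A union bound and Lemma~\ref{lem:data} give $|y_{b,v}-P_\pi(h_{b,v})|\le C\varepsilon_b$ for all $b$ and all $v$ in a net.

Let $\pi_1\in\model$ minimize $\max_{b,v}|y_{b,v}-P_{\pi_1}(h_{b,v})|/\varepsilon_b$. Comparing with $\pi$ and using \eqref{eq:bias},
\[
[\pi-\pi_1]_\ell\le C\varepsilon_\ell+\frac Cd\|\pi-\pi_1\|\qquad(\ell\le2K-1).
\]
The case $\ell=2K-1$ gives $\|\pi-\pi_1\|\le C\sqrt d\,\varepsilon$. Since $K+1\le2K-1$, the case $\ell=K$ then gives $[\pi-\pi_1]_K\le C\varepsilon$. Let $V$ be a $K$-dimensional subspace containing the atoms of $\pi_1$. By Lemma~\ref{lem:transversal}, $\|\pi-\pi^V\|\le C\varepsilon$.

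\paragraph{Step 3.} A net of the unit sphere of $V$ has bounded size and is independent of the third group. For $v$ in this net, let $y'_{b,v}$ be the mean of $\xi_j(b,v)$ over that group. Chebyshev's inequality and Lemma~\ref{lem:data} give $|y'_{b,v}-P_\pi(h_{b,v})|\le C\varepsilon$. By \eqref{eq:bias}, the same holds with $\pi^V$ in place of $\pi$.

Let $\hat\pi$ minimize $\max_{b,v}|y'_{b,v}-P_{\hat\pi}(h_{b,v})|$ among elements of $\model$ supported in $V$. Then $\|\hat\pi-\pi^V\|\le C\varepsilon+\frac Cd\|\hat\pi-\pi^V\|$. Hence $\|\hat\pi-\pi\|\le C\varepsilon$, and \eqref{eq:KL} proves (a). \qed

\subsection{Lower bound}

\begin{lemma}\label{lem:ridge}
Let $\omega_1,\dots,\omega_m\in\R^d$ be arbitrary, and let $\Pi_\ell$ project onto $U_\ell=\mathrm{span}\{\omega_j^{\otimes\ell}\}$. For $v$ uniform on the unit sphere,
\[
\E\|\Pi_\ell v^{\otimes\ell}\|_F^2\le(2\ell-1)!!\,\frac m{d^\ell}.
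\]
\end{lemma}
\begin{proof}
For $g\sim\gamma$ we have $\E|g|^{2\ell}\ge d^\ell$. It therefore suffices to show $\E\|\Pi_\ell g^{\otimes\ell}\|_F^2\le(2\ell-1)!!\,m$. Wick's formula expands the left side over the $(2\ell-1)!!$ pairings of the indices of two copies of $g^{\otimes\ell}$. A pairing with $j$ pairs inside one copy has $j$ pairs inside the other. Tensors in $U_\ell$ are symmetric, so this pairing contributes
\[
\sum_{\alpha\in[d]^{\ell-2j}}\Big\|\Pi_\ell\sum_{\beta\in[d]^j}e_\beta\otimes e_\beta\otimes e_\alpha\Big\|_F^2 ,
\]
where $e_\alpha,e_\beta$ are standard basis tensors. Since $U_\ell\subset(\R^d)^{\otimes j}\otimes U_{\ell-j}$, replacing $\Pi_\ell$ by $I\otimes\Pi_{\ell-j}$ can only increase this quantity. It then becomes $\sum_{\alpha,\beta}\|\Pi_{\ell-j}(e_\beta\otimes e_\alpha)\|_F^2=\dim U_{\ell-j}\le m$.
\end{proof}

Fix a real-analytic feature map $\Phi$ with coordinates in $L^2(\gamma)$. Let $\mathcal F\subset L^2(\gamma)$ be the span of their centered real and imaginary parts. For centered $f\in L^2(\gamma)$ and independent $y_1,\dots,y_N\sim\gamma$, define
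\[
\sigma_N(f)=\sup_{|\chi|\le1}\E\Big[\chi\Big(\sum_k\Phi(y_k)\Big)\frac1{\sqrt N}\sum_kf(y_k)\Big]
=\sup_{|\chi|\le1}\sqrt N\,\E\Big[\chi\Big(\sum_k\Phi(y_k)\Big)f(y_1)\Big].
\]
This is a seminorm, bounded by $\|f\|_{L^2(\gamma)}$.

\begin{lemma}\label{lem:clt}
If $f$ is also real-analytic, then $\limsup_N\sigma_N(f)\le\|\Pi_{\mathcal F}f\|_{L^2(\gamma)}$.
\end{lemma}
\begin{proof}
It suffices to show $\sigma_N(f)\to0$ for a real-analytic unit vector $f\perp\mathcal F$. Let $E$ be the vector formed by an orthonormal basis of $\mathcal F$ followed by $f$, and let $p$ be its length. No nontrivial combination of its coordinates is constant, so its partial derivatives at all points span $\R^p$. The analytic map $(y_1,\dots,y_p)\mapsto\sum_kE(y_k)$ is thus a submersion at some point, and hence almost everywhere. So this sum has a density.

Prokhorov's theorem states that the central limit theorem holds in total variation once some partial sum has an absolutely continuous component; see \cite{BC} for random vectors. Thus $(U_N,W_N)=N^{-1/2}\sum_kE(y_k)$, with $W_N$ the last coordinate, converges in total variation to a standard Gaussian pair $(U,W)$. The sketch is a function of $U_N$. For every $a>0$ we have $\E[\chi(U)W\mathbf 1_{|W|\le a}]=0$ and $\E|W_N|\mathbf 1_{|W_N|>a}\le1/a$. Hence $\limsup_N\sigma_N(f)\le1/a$.
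\end{proof}

\paragraph{Hard instances.} Take distinct $s_1,\dots,s_K\in[-R/2,R/2]$ with sum zero, and weights $\alpha_k=1/K$. The map $(\alpha_k,s_k)_k\mapsto(\sum_k\alpha_ks_k^\ell)_{0\le\ell<2K}$ has an invertible Jacobian, of confluent Vandermonde type. There is therefore a smooth curve $(\alpha_k(u),s_k(u))$, $0\le u\le c$, along which the moment of order $2K-1$ increases by $u$ and all lower moments are constant. For $|v|=1$, put $\pi_{v,u}=\sum_k\alpha_k(u)\delta_{s_k(u)v}$. Then $\|\pi_{v,u}-\pi_{v,0}\|\ge u$.

These measures have mean zero, so Jensen's inequality gives $dP_{\pi_{v,u}}/d\gamma\ge\kappa:=e^{-R^2/2}$. Let $f_{v,u}$ be the derivative of this density in $u$. It is centered, real-analytic in $x$, and continuous in $u$ as an element of $L^2(\gamma)$. Its expansion at $u=0$ is
\[
f_{v,0}(x)=\sum_{\ell\ge2K-1}\frac{a_\ell}{\ell!}\He_\ell(\ip vx),\qquad|a_\ell|\le C^\ell .
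\]
The Hermite component of degree $\ell$ of $F_j(\ip{\omega_j}x)$ is a multiple of $\He_\ell(\ip{\omega_j}x/|\omega_j|)$. For unit vectors, $\He_\ell(\ip v\cdot)\mapsto\sqrt{\ell!}\,v^{\otimes\ell}$ preserves inner products. Lemma~\ref{lem:ridge} and $(2\ell-1)!!\le2^\ell\ell!$ therefore give
\begin{equation}\label{eq:fraction}
\E_v\|\Pi_{\mathcal F}f_{v,0}\|_{L^2(\gamma)}^2\le\sum_{\ell\ge2K-1}\frac{a_\ell^2}{\ell!}\,\E_v\|\Pi_\ell v^{\otimes\ell}\|_F^2\le\frac{Cm}{d^{2K-1}} .
\end{equation}

\paragraph{Testing from the sketch.} For any test $0\le\chi\le1$, with $x_i\sim P_{\pi_{v,u}}$ and $y\sim\gamma$ independent,
\[
\frac{d}{du}\E\,\chi\Big(\sum_{i\le n}\Phi(x_i)\Big)=n\,\E\Big[f_{v,u}(y)\,\chi\Big(\Phi(y)+\sum_{i\ge2}\Phi(x_i)\Big)\Big].
\]
Write $P_{\pi_{v,u}}=\kappa\gamma+(1-\kappa)Q$ for a probability measure $Q$. Condition on which of $x_2,\dots,x_n$ come from $Q$, and on their values. These points only translate the argument of $\chi$. The other points, together with $y$, are $N$ independent samples from $\gamma$, where $N-1\sim\mathrm{Bin}(n-1,\kappa)$. Since $\E[1/N]\le1/(\kappa n)$, the derivative has modulus at most
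\[
n\,\E\big[\sigma_N(f_{v,u})/\sqrt N\big]\le\sqrt{n/\kappa}\,\big(\E\,\sigma_N(f_{v,u})^2\big)^{1/2}.
\]

Fix $h>0$, and let $\Delta_n(\Phi,v)$ be the largest difference between the probabilities of a sketch event under $u=0$ and under $u=h/\sqrt n$. Integrating in $u$ and using Lemma~\ref{lem:clt},
\[
\limsup_n\Delta_n(\Phi,v)\le h\kappa^{-1/2}\|\Pi_{\mathcal F}f_{v,0}\|_{L^2(\gamma)} .
\]
Take $h^2=cd^{2K-1}/m$ with $c$ small. By \eqref{eq:fraction} and the reverse Fatou lemma, $\limsup_n\E_{\Phi,v}\Delta_n\le1/4$. A decoder achieving $\|\hat\pi-\pi\|<h/(2\sqrt n)$ with probability $3/4$ for every $\pi$ would force $\E_\Phi\Delta_n\ge1/2$ for every $v$. By \eqref{eq:KL}, $\liminf n\risk\ge cd^{2K-1}/m$. Together with the full-data bound $cd/n$, this proves (b). \qed

\section{Proof of Theorem \ref{thm:adaptive}}\label{app:adaptive}

Put $\Theta=\max(1,d^2/m)$ and $T_*=\lfloor1+\log\Theta\rfloor$. We have $T\Theta^{1/T}\le2\Psi_T(\Theta)$ for $T\le T_*$, and $T_*\Theta^{1/T_*}\le e\Psi_\infty(\Theta)$. It therefore suffices to prove $\risk\le CT\Theta^{1/T}d/n$ for $T\le T_*$. Each stage uses $N=\lfloor n/(T+1)\rfloor$ items. We may assume $N\ge d$, since $D\le C$ on $\model$. Let $k=\min(d,\lfloor cm/d\rfloor)$, which exceeds any prescribed constant if $C_0$ and $d_0$ are large.

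\subsection{Measuring polynomials with frequencies}

Each stage needs the batch averages of at most $Cdk$ polynomials. Each polynomial has degree less than $2K$ and bounded coefficients in at most $K+1$ unit linear forms. By polarization, it is a bounded combination of a bounded number of powers $\ip\varphi x^\ell$ with $|\varphi|\le C$. For real $y$ and $s>0$,
\[
\Big|\Big(\frac{e^{\ii sy}-1}{\ii s}\Big)^\ell-y^\ell\Big|\le\ell s|y|^{\ell+1}.
\]
So the frequencies $s\varphi,2s\varphi,\dots,\ell s\varphi$ measure such a power, and $Cdk\le m$ frequencies suffice per stage.

Take $s=n^{-4}$. Round the features to multiples of $s^{2K}$, and the resulting averages to multiples of $s$. Each average then has expected error at most $Cs$. There are at most $Cn^2$ averages in all, so with probability $0.99$ their errors sum to at most $1/n$. A one-pass implementation stores only the running sketch and the rounded averages of the previous stage, which determine the current frequencies. This takes $Cm\log n$ bits.

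\subsection{Finding a subspace}

Recall that $M=\pi(xx^\top)$ is positive semidefinite of rank at most $K$. Let $Y_t$ be the measured average of $(xx^\top-I)X_{t-1}$ over batch $t$, and write $Y_t=MX_{t-1}+G_t$. Let $X_t$ have $k$ orthonormal columns whose span contains the range of $Y_t$. The matrix $X_0$ is obtained in the same way from a standard Gaussian $d\times k$ matrix $\Omega$.

\begin{lemma}\label{lem:power}
With probability at least $0.9$, the leading $K$-dimensional left singular space $A$ of $Y_T$ satisfies
\[
\pi\big(|x-\Pi_Ax|^2\big)\le C\,\Theta^{1/(2T)}\sqrt{d/N}.
\]
\end{lemma}
\begin{proof}
Let $\tau_0=C_1\sqrt{d/N}$ with $C_1$ large. One of the $K+1$ intervals $(8^j\tau_0,8^{j+1}\tau_0)$, $0\le j\le K$, contains no eigenvalue of $M$. Let $\tau$ be its left endpoint. The spectral decomposition splits as
\[
M=U\Sigma U^\top+M',\qquad\Sigma=\mathrm{diag}(\lambda_i)\succeq8\tau I,\qquad\|M'\|\le\tau,\qquad U^\top M'=0 .
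\]
If $U$ is empty, then $\tr M\le K\tau$ and we are done. Otherwise, put
\[
O_t=U^\top X_tX_t^\top U,\qquad\Gamma=16\tau^2\Sigma^{-2}\preceq I/4,\qquad\theta=36d/k\le C\Theta .
\]

With probability at least $0.9$, the following hold for all $1\le t\le T$:
\begin{equation}\label{eq:events}
O_0\succeq I/\theta,\qquad\|G_t\|\le\tau,\qquad\|U^\top G_t\|\le2^{t-1}\tau/\sqrt\theta .
\end{equation}
The first follows from the Gaussian bounds $\sigma_{\min}(U^\top\Omega)\ge\sqrt k/2$ and $\|\Omega\|\le3\sqrt d$. For the second, an empirical second-moment matrix of $N\ge d$ sub-Gaussian vectors has error at most $C\sqrt{d/N}$, except with probability $2e^{-d}$ \cite[Section 4.7]{V}. For the third, the sampling part of $U^\top G_t$ has expected squared Frobenius norm at most $Ck/N$. By Markov's inequality, the failure probabilities are at most $C4^{-t}/C_1^2$, which is summable. The measurement error $1/n$ is less than half of each threshold.

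We claim that
\begin{equation}\label{eq:induction}
O_t^{-1}\preceq2I+\theta\Gamma^t .
\end{equation}
This holds at $t=0$. Assume it at $t-1$, and put $W=\Sigma U^\top X_{t-1}$ and $B=U^\top Y_t=W+U^\top G_t$. By \eqref{eq:events},
\[
\sigma_{\min}(W)\ge\frac{8\tau}{\sqrt{2+\theta4^{1-t}}}\ge2\|U^\top G_t\| .
\]
Hence $BB^\top\succeq\frac14WW^\top=\frac14\Sigma O_{t-1}\Sigma$. Also $\|(I-UU^\top)Y_t\|\le2\tau$, so $Y_t^\top Y_t\preceq B^\top B+4\tau^2I$. It follows that $X_tX_t^\top\succeq Y_t(B^\top B+4\tau^2I)^{-1}Y_t^\top$, and therefore $O_t\succeq B(B^\top B+4\tau^2I)^{-1}B^\top$. Inverting,
\[
O_t^{-1}\preceq I+4\tau^2(BB^\top)^{-1}\preceq I+\Gamma^{1/2}O_{t-1}^{-1}\Gamma^{1/2}\preceq I+2\Gamma+\theta\Gamma^t .
\]
This proves \eqref{eq:induction}.

The matrix $Y_T$ is within $\tau$ of a matrix of rank at most $K$, so $\|(I-\Pi_A)Y_T\|\le\tau$. With $W=\Sigma U^\top X_{T-1}$, this gives $\|(I-\Pi_A)UW\|\le3\tau$. The $i$-th column of $U$ is $u_i=UWW^\top(WW^\top)^{-1}e_i$, so
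\[
|(I-\Pi_A)u_i|^2\le\min\big\{1,\ 9\tau^2\lambda_i^{-2}(O_{T-1}^{-1})_{ii}\big\}\le2\Gamma_{ii}+\min\{1,\theta\Gamma_{ii}^T\}.
\]
Using $\min(1,z)\le z^{1/(2T)}$, we obtain $\lambda_i|(I-\Pi_A)u_i|^2\le4\tau+4\tau\theta^{1/(2T)}$. Sum over $i$ and add $\tr M'\le K\tau$.
\end{proof}

\subsection{The last stage}

This step follows the idea of \cite[Lemma 1]{HC}. Fix an orthonormal basis of $A$. For each tuple $\mathbf a=(a_1,\dots,a_j)$ of basis vectors, $0\le j\le2K-2$, define
\[
g_{\mathbf a}(\pi)=\pi\big(\ip{a_1}x\cdots\ip{a_j}x\,x\big)\in\R^d .
\]
Its $i$-th coordinate is the mean under $P_\pi$ of the derivative of $z\mapsto e^{\ip zx-|z|^2/2}$ at $z=0$ in the directions $a_1,\dots,a_j,e_i$. This is a polynomial in $x$ of the type measured above, with variance at most $C$. The last batch thus gives estimates with $\max_{\mathbf a}|\hat g_{\mathbf a}-g_{\mathbf a}(\pi)|\le C\sqrt{d/N}$, with probability $0.99$.

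Let $\hat\pi\in\model$ minimize
\[
\hat\pi\big(|x-\Pi_Ax|^2\big)+\max_{\mathbf a}|\hat g_{\mathbf a}-g_{\mathbf a}(\hat\pi)| .
\]
By Lemma~\ref{lem:power}, this objective is at most $\varepsilon:=C\Theta^{1/(2T)}\sqrt{d/N}$ at $\pi$, and hence at $\hat\pi$. Write a unit vector as $v=v'+v''$, with $v'\in A$ and $v''\perp A$. For $|x|\le R$ and $1\le b\le2K-1$, the binomial formula gives
\[
\big|\ip vx^b-\ip{v'}x^{b-1}\ip{v'+bv''}x\big|\le C|x-\Pi_Ax|^2 .
\]
Integrating against $\hat\pi$ and $\pi$ shows that $\|\hat\pi-\pi\|\le C\varepsilon$. By \eqref{eq:KL}, $\risk\le CT\Theta^{1/T}d/n$. \qed

\section{Proof of Theorem \ref{thm:lower}}

Put $\Theta=d^2/S$. If $\Theta\le100$, both claims follow from the full-data bound, so assume $\Theta>100$. For a unit vector $u$ and $0<\eta\le1/d$, let
\[
\pi_u=\tfrac12\delta_{\sqrt\eta\,u}+\tfrac12\delta_{-\sqrt\eta\,u}\in\model .
\]
Let $\mu_0$ be the uniform law on the sphere, and write $\mathsf I$ for mutual information.

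\subsection{Information carried by one block}

The next lemma bounds what a short summary reveals about $u$ in terms of what is already known about $u$.

\begin{lemma}\label{lem:block}
Let $u$ have any law $\mu$ on the sphere. Let $Z$ be a function, with at most $2^S$ values, of at most $S$ independent samples from $P_{\pi_u}$. Then, for a constant $C_2\ge1$,
\[
\mathsf I(u;Z)\le C_2\,\frac{S\eta^2}d\Big(\frac Sd+\KL(\mu\|\mu_0)\Big).
\]
\end{lemma}
\begin{proof}
Adding unused samples, we may assume that there are exactly $S$. Expectations over samples below are under $\gamma^{\otimes S}$. The likelihood ratio is
\[
L_u=\prod_{i\le S}e^{-\eta/2}\cosh\big(\sqrt\eta\ip u{x_i}\big)=1+\frac\eta2\ip{uu^\top}W+E_u,\qquad W=\sum_{i\le S}(x_ix_i^\top-I),
\]
where $E_u$ collects the Hermite components of degree at least four. By orthogonality, and since $S\eta^2\le1$,
\[
\E E_u^2=(\cosh\eta)^S-1-S\eta^2/2\le S^2\eta^4 .
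\]

On the space of symmetric matrices, $W$ has covariance $2S\,\mathrm{Id}$. Let $2S\,\mathbf B$ be the covariance of $\E[W|Z]$, so that $0\preceq\mathbf B\preceq\mathrm{Id}$. Put $F(u)=\|\mathbf B^{1/2}(uu^\top)\|_F$. The mutual information is at most the average $\chi^2$-divergence from the law of $Z$ under $\gamma^{\otimes S}$. Thus
\begin{equation}\label{eq:chi}
\mathsf I(u;Z)\le\int\E\big(\E[L_u-1|Z]\big)^2\,d\mu(u)\le S\eta^2\,\mu(F^2)+2S^2\eta^4 .
\end{equation}

We bound the trace of $\mathbf B$ as in \cite{BHO}. For each value $z$, let $A_z$ be a symmetric matrix of unit Frobenius norm in the direction of $\E[W|Z=z]$. Jensen's inequality gives $2S\tr\mathbf B\le\E\max_z\ip{A_z}W^2$. Each $\ip{A_z}W$ is a weighted sum of centered $\chi^2_1$ variables, so Bernstein's inequality gives $\PP(|\ip{A_z}W|>C(\sqrt{Sy}+y))\le2e^{-y}$. A union bound over at most $2^S$ values yields $\tr\mathbf B\le CS$. Using the fourth moments of the sphere and $S\ge d$,
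\[
\mu_0(F^2)=\frac{2\tr\mathbf B+\ip I{\mathbf B(I)}}{d(d+2)}\le\frac{CS}{d^2}.
\]

The function $F$ is $2$-Lipschitz. Concentration on the sphere \cite[Section 5.1]{V} gives $\mu_0\big(e^{cd(F-\mu_0(F))^2}\big)\le2$. By the Donsker--Varadhan inequality, $cd\,\mu\big((F-\mu_0(F))^2\big)\le\KL(\mu\|\mu_0)+\log2$. Hence
\[
\mu(F^2)\le\frac Cd\Big(\frac Sd+\KL(\mu\|\mu_0)\Big).
\]
Insert this in \eqref{eq:chi}, and use $S^2\eta^4\le S\eta^2\cdot S/d^2$.
\end{proof}

\subsection{Growth of information across stages}

Draw $u\sim\mu_0$ and consider an $S$-bit sketch with $T$ stages. Cut batch $t$ into $b_t$ blocks of at most $S$ items, with $\sum_tb_t\le n/S+T\le3n/S$. Reveal the sum of $\Phi_t$ over each block. These sums determine the summary of the batch. Let $\mathcal Z_t$ consist of the seed and all block sums up to stage $t$, and set
\[
J_t=S/d+\mathsf I(u;\mathcal Z_t).
\]

Given $\mathcal Z_{t-1}$ and $u$, the block sums of stage $t$ are independent. Their joint information about $u$, given $\mathcal Z_{t-1}$, is therefore at most the sum of their individual informations. Apply Lemma~\ref{lem:block} to each block, with $\mu$ the posterior law of $u$ given $\mathcal Z_{t-1}$. The average of $\KL(\mu\|\mu_0)$ is $\mathsf I(u;\mathcal Z_{t-1})$, so
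\[
J_t\le\Big(1+C_2\frac{b_tS\eta^2}d\Big)J_{t-1}.
\]
By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:growth}
J_T\le\frac Sd\Big(1+\frac{3C_2n\eta^2}{dT}\Big)^T .
\end{equation}

For a one-pass algorithm, cut the stream into $T=\lceil n/S\rceil\le2n/S$ blocks of at most $S$ items, and reveal the state after each block. Given the seed and the earlier states, the new state is a function of the current block with at most $2^S$ values. So \eqref{eq:growth} holds here too, with all $b_t=1$.

In both cases, choose
\[
\eta^2=\frac{dT}{3C_2n}\big((\Theta/10)^{1/T}-1\big).
\]
This is admissible, because $\eta^2\le d\Theta/n\le d^2/n\le d^{-2}$. By \eqref{eq:growth}, $\mathsf I(u;\hat\pi)\le d/10$.

Second moments give $\|\pi_u-\pi_{u'}\|\ge\eta\sqrt{1-\ip u{u'}^2}$. For a fixed $\hat\pi$, any two vectors $u,u'$ with $\|\hat\pi-\pi_u\|<\eta/4$ and $\|\hat\pi-\pi_{u'}\|<\eta/4$ thus satisfy $|\ip u{u'}|\ge\sqrt3/2$. The set of such vectors has $\mu_0$-measure at most $2e^{-3d/8}$. By Fano's inequality,
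\[
\PP\big(\|\hat\pi-\pi_u\|<\eta/4\big)\le\frac{d/10+\log2}{3d/8-\log2}\le\frac12 .
\]
Hence $\risk\ge c\eta^2$, by \eqref{eq:KL}. Finally, since $\Theta>100$,
\[
\Theta^{1/T}-1=10^{1/T}\big((\Theta/10)^{1/T}-1\big)+\big(10^{1/T}-1\big)\le11\big((\Theta/10)^{1/T}-1\big).
\]
Therefore $\eta^2\ge c\frac dn\Psi_T(\Theta)\ge c\frac dn\Psi_\infty(\Theta)$, which proves (a) and (b). \qed

\end{document}
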